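# Beyond the Largest Eigenvalue: the Role of the Data Spectrum in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beznosikov et al. (2026) solve the Lagrangian reformulation of Vertical Federated Learning (VFL) by the extragradient method. After $K$ iterations their duality gap is $\mathcal O((1+\sqrt{\lambda_{\max}(A^TA)}+L_\ell+L_r)D^2/K)$. Known methods remove the smoothness constants, but the largest eigenvalue remains. We give a deterministic method with gap at most $40E_K(A)D_xD_y/K$ for arbitrary convex losses and regularizers, each known only to its owner. Here $E_K(A)$ is an entropy number of the data matrix. It never exceeds $\sqrt{\lambda_{\max}(A^TA)}$ or $3\|A\|_F/\sqrt K$, and a large singular value costs only an additive logarithmic number of iterations. For normalized samples, the rate improves from $K^{-1}$ to $K^{-3/2}$ for Lipschitz losses and from $K^{-2}$ to $K^{-3}$ for smooth losses. When one device holds the features, a lower bound for deterministic proximal-oracle methods matches our estimates for every data matrix, up to logarithmic factors.

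## 1 Introduction

In Vertical Federated Learning, several devices hold different features of the same samples, and one of them holds the labels. No device can evaluate the training objective alone, so the main cost of a method is the number of communication rounds.

Beznosikov et al. (2026) write this problem as a saddle point problem and propose the extragradient method `EGVFL`. Their main result, Theorem 1, is

$$
\mathrm{gap}=\mathcal O\left(\frac{(1+\sqrt{\lambda_{\max}(A^TA)}+L_\ell+L_r)D^2}{K}\right). \tag{1}
$$

Here $A$ is the data matrix, $L_\ell$ and $L_r$ are the smoothness constants of the loss and the regularizer, and $D$ is the size of the domain.

Better estimates follow from general theory. Write $\sigma_1=\sqrt{\lambda_{\max}(A^TA)}$, and let $D_x,D_y$ be the primal and dual radii. Acceleration moves $L_\ell$ and $L_r$ into a $K^{-2}$ term (Chen et al., 2014). Proximal or local steps give $\mathcal O(\sigma_1D_xD_y/K)$ (Chambolle and Pock, 2011; Luo et al., 2026). For a smooth loss, the accelerated proximal gradient method gives objective error $\mathcal O(L_\ell\sigma_1^2D_x^2/K^2)$ (Beck and Teboulle, 2009).

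These rates are optimal over all matrices of a given operator norm (Ouyang and Xu, 2021; Luo et al., 2026; see Chen et al., 2016, for partitioned features). The hard matrices, however, have many singular values close to $\sigma_1$. A data matrix may have only a few, for example when its features are correlated or uncentered. This leads to three questions:

1. *Can $\sigma_1$ be replaced by a quantity that reflects the whole spectrum, while the loss and the regularizers stay on their devices?*
2. *Is such a gain compatible with acceleration?*
3. *What is the best possible rate for a given data matrix?*

### 1.1 Our contribution

- **A spectral rate for VFL.** We prove the bound $40E_K(A)D_xD_y/K$ under convexity alone (Theorem 1). It does not depend on $L_\ell$, $L_r$ or the number of devices. A target accuracy can be reached without any spectral information about $A$ (Corollary 1).
- **A version with the oracle calls of `EGVFL`.** With the same assumptions and the same numbers of gradients and matrix-vector products per iteration, (1) holds with $E_K(A)$ in place of $\sqrt{\lambda_{\max}(A^TA)}$ (Theorem 2).
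- **Acceleration.** For a smooth loss and arbitrary convex regularizers we obtain an accelerated spectral bound. It implies the rate $\mathcal O(L_\ell\|A\|_F^2D_x^2/K^3)$ with no logarithmic factor (Theorem 3).
- **A lower bound for every matrix.** Among deterministic proximal-oracle guarantees that hold for all partitions of the features, ours are optimal for each $A$, up to logarithmic factors (Theorem 4).

The gain is in communication rounds. In exchange, the devices store one vector per past iteration, and the first device solves a convex program with $\mathcal O(K^2)$ variables at each iteration.

### 1.2 Technical preliminaries

Vector norms are Euclidean, and $\|g\|_\Sigma=\sqrt{g^T\Sigma g}$ for $\Sigma\succ0$. Logarithms are natural, and $\log_+t=\log\max\{1,t\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathrm{prox}_{h}(x)=\arg\min_v\{h(v)+\frac12\|v-x\|^2\}$.

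Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A\ne0$, continued by zeros. For $p>0$ put $\|A\|_{S_p}=(\sum_j\sigma_j^p)^{1/p}$, so that $\|A\|_{S_2}=\|A\|_F$.

**Definition 1.** For $\eta>0$ and $K\ge1$, let

$$
H(\eta)=\sum_j\log_+\frac{\sigma_j}{\eta},\qquad
E_K(A)=\max_{1\le k\le\operatorname{rank}A}e^{-K/(40k)}(\sigma_1\cdots\sigma_k)^{1/k}.
$$

Since $H(\eta)=\max_{k\ge0}\sum_{j\le k}\log(\sigma_j/\eta)$, we have

$$
H(\eta)\le K/40\iff\eta\ge E_K(A). \tag{2}
$$

The inequality $\log_+t\le t^p/(ep)$ gives $H(\eta)\le\|A\|_{S_p}^p/(ep\,\eta^p)$. Together with the definition, this yields

$$
E_K(A)\le\min\left\{\sigma_1e^{-K/(40\operatorname{rank}A)},\ \Big(\frac{15}{pK}\Big)^{1/p}\|A\|_{S_p}\right\}\quad\text{for all }p>0. \tag{3}
$$

Up to a constant factor, $E_K(A)$ is the smallest radius for which $e^{K/40}$ balls cover the image of the unit ball under $A$ (Gordon et al., 1987). This explains the name "entropy number" and is not used in the proofs.

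## 2 Saddle Point Reformulation and Inscribed Ellipsoids

**Reformulation.** Device $i\in\{1,\dots,n\}$ holds a block $A_i\in\mathbb R^{s\times d_i}$ of $A=[A_1,\dots,A_n]\in\mathbb R^{s\times d}$ and a regularizer $r_i$. The first device also holds the loss $\ell$, whose dependence on the labels we suppress. The problem and its Lagrangian are

$$
\min_x\ f(x):=\ell(Ax)+r(x),\qquad r(x)=\sum_{i=1}^nr_i(x_i),
$$

$$
L(x,z,y)=\ell(z)+r(x)+\langle y,Ax-z\rangle .
$$

We use the same criterion as in (1):

$$
\mathrm{gap}(x,z,y)=\max_{\tilde y\in\mathcal Y}L(x,z,\tilde y)-\inf_{\tilde x\in\mathcal X,\ \tilde z\in\mathcal Z}L(\tilde x,\tilde z,y).
$$

In (1) the three sets are compact, and $D$ is the largest distance from $(x^0,z^0,y^0)$ to a point of their product. Enlarging the sets can only increase the gap. Unless stated otherwise, we therefore take $\mathcal Z=\mathbb R^s$ and let $\mathcal X,\mathcal Y$ be balls of radii $D_x,D_y>0$ around $x^0,y^0$. The smallest such balls containing the original sets satisfy $D_xD_y\le D^2/2$.

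**Assumption 1.** The functions $\ell$ and $r_i$ are proper, closed and convex.

**Assumption 2.** The function $\ell$ is convex and $L_\ell$-smooth, and every $r_i$ is convex and $L_r$-smooth.

Estimate (1) requires Assumption 2. Our basic method needs only Assumption 1.

**Why ellipsoids?** Extragradient needs stepsizes with $\gamma_x\gamma_y\lesssim\sigma_1^{-2}$. We take $\gamma_x\gamma_y=\eta^{-2}$, where $\eta$ may be much smaller than $\sigma_1$. A local step of this length still produces a halfspace that contains the solutions. We show that, until the target accuracy is reached, all these halfspaces contain one common ellipsoid. It is thin only along singular directions with $\sigma_j>\eta$, and there by the factor $\eta/\sigma_j$. A cutting-plane method can pay for each such direction with the logarithm of this factor, provided that it pays nothing for the dimension of the remaining space.

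**Basic method.** Given $\eta>0$ and $K$, set

$$
\gamma_x=\frac{D_x}{\eta D_y},\qquad\gamma_y=\frac{D_y}{\eta D_x},\qquad\tau^2=\frac{20}{K}.
$$

At the point $(x^k,y^k)$, device $i$ finds $x_i^{k+1/2}$ and $a_i^k\in\partial r_i(x_i^{k+1/2})$ such that

$$
\|\gamma_x(a_i^k+A_i^Ty^k)+x_i^{k+1/2}-x_i^k\|\le\tfrac12\|x_i^{k+1/2}-x_i^k\|. \tag{4}
$$

The first device finds $z^{k+1/2}$ and $y^{k+1/2}\in\partial\ell(z^{k+1/2})$ such that

$$
\|\gamma_y(z^{k+1/2}-Ax^k)+y^{k+1/2}-y^k\|\le\tfrac12\|y^{k+1/2}-y^k\|. \tag{5}
$$

Both left-hand sides vanish for the proximal steps

$$
x_i^{k+1/2}=\mathrm{prox}_{\gamma_xr_i}(x_i^k-\gamma_xA_i^Ty^k),\qquad z^{k+1/2}=\mathrm{prox}_{\ell/\gamma_y}(Ax^k+y^k/\gamma_y),
$$

with the subgradients given by their optimality conditions. Under Assumption 2, finitely many local gradient steps also suffice (Appendix B.6).

For integer and half-integer $t$, put $w^t=\big((x^t-x^0)/D_x,\ (y^t-y^0)/D_y\big)\in\mathbb R^{d+s}$. The local steps define the vector

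$$
g^k=(g_x^k,g_y^k)=\Big(D_x(a^k+A^Ty^{k+1/2}),\ D_y(z^{k+1/2}-Ax^{k+1/2})\Big). \tag{6}
$$

The iterate $w^k$ is chosen by the program

$$
\begin{aligned}
\Phi_k^*=\inf_{w,\ \Sigma\succ0}\ &\Phi(w,\Sigma):=\frac{\|w\|^2}{2\tau^2}+\frac12\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\\
\text{s.t. }\ &\langle g^j,w^j-w\rangle\ge\tau\|g^j\|_\Sigma,\qquad j=0,\dots,k-1.
\end{aligned}\tag{$P_k$}
$$

The constraints say that an ellipsoid centered at $w$ lies in all earlier halfspaces. Note that $\Phi\ge0$ and that $(w^0,\Sigma^0)=(0,I)$ solves $(P_0)$. By Lemma 1 below, $(P_k)$ reduces to a convex program that depends only on inner products of the $g^j$.

The output is an average of the half-steps. Its weights minimize, over the probability simplex, the certificate

$$
C(\xi)=\sum_k\xi_k\langle g^k,w^{k+1/2}\rangle+\Big\|\sum_k\xi_kg_x^k\Big\|+\Big\|\sum_k\xi_kg_y^k\Big\|. \tag{7}
$$

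**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with $\eta\ge E_K(A)$. Then*

$$
\mathrm{gap}(\bar x,\bar z,\bar y)\le C(\xi)\le\frac{40\,\eta\,D_xD_y}{K}.
$$

*In particular, for $\eta=E_K(A)$,*

$$
\mathrm{gap}(\bar x,\bar z,\bar y)\le\frac{40E_K(A)D_xD_y}{K}\le\min\left\{\frac{40\,\sigma_1}{K},\ \frac{110\,\|A\|_F}{K^{3/2}}\right\}D_xD_y .
$$

> **Algorithm 1: `IEVFL` (inscribed ellipsoids for VFL)**
>
> **Input:** $x^0,y^0,D_x,D_y,\eta,K$. For $k=0,\dots,K-1$:
>
> 1. The first device broadcasts $y^k$ and collects the vectors $A_ix_i^k$.
> 2. The devices make the local steps (4) and (5).
> 3. The first device broadcasts $y^{k+1/2}$ and collects the vectors $A_ix_i^{k+1/2}$.
> 4. Device $i$ stores its block $g_{x,i}^k$ of (6). It sends the scalars $\langle g_{x,i}^k,g_{x,i}^j\rangle$, $j\le k$, and $\langle g_{x,i}^k,x_i^{k+1/2}-x_i^0\rangle$. The first device stores $g_y^k$.
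> 5. If $g^k=0$, return the current half-step with certificate $0$.
> 6. The first device finds a feasible pair $(w^{k+1},\Sigma^{k+1})$ of $(P_{k+1})$ with value at most $\Phi_{k+1}^*+0.01$ and $w^{k+1}=\sum_{j\le k}c_jg^j$. It broadcasts the coefficients $c_j$.
> 7. Device $i$ sets $x_i^{k+1}=x_i^0+D_x\sum_jc_jg_{x,i}^j$. The first device sets $y^{k+1}=y^0+D_y\sum_jc_jg_y^j$.
>
> **Output:** $(\bar x,\bar z,\bar y)=\sum_k\xi_k(x^{k+1/2},z^{k+1/2},y^{k+1/2})$ and $C(\xi)$, where $\xi$ minimizes (7).

The proof is in Appendix B.2. An iteration takes a constant number of rounds. Each device exchanges four vectors in $\mathbb R^s$, as in `EGVFL`, and $\mathcal O(K)$ further scalars. For $K\le s$, the messages of the two methods thus have the same order of size.

Since the certificate is computable, $E_K(A)$ need not be known.

**Corollary 1.** *Let Assumption 1 hold. Given $\varepsilon>0$, run Algorithm 1 for $K=1,2,4,\dots$ with $\eta=\varepsilon K/(40D_xD_y)$, and stop when $C(\xi)\le\varepsilon$. The output has gap at most $\varepsilon$. For every $\theta>0$, the total number of iterations is at most*

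$$
4+160\left[\sum_j\log_+\frac{\sigma_j}{\theta}+\frac{\theta D_xD_y}{\varepsilon}\right]. \tag{8}
$$

The choice $\theta=\sigma_1$ recovers the order of the bound of Luo et al. (2026) for this problem. The choice $\theta=\sigma_{k+1}>0$ gives

$$
\mathcal O\left(1+k\log\frac{\sigma_1}{\sigma_{k+1}}+\frac{\sigma_{k+1}D_xD_y}{\varepsilon}\right).
$$

For every fixed $p>0$, (8) also gives $\mathcal O_p\big(1+(\|A\|_{S_p}D_xD_y/\varepsilon)^{p/(p+1)}\big)$. One run satisfies all these bounds.

The closest earlier result is Theorem 1.5 of Karmarkar et al. (2025). It gives the last exponent, for $p\ge1$, for the number of *matrix-vector products* in Euclidean composite games. Their method moves a low-rank part of $A$ into the composite term, which is explicitly known, so subproblems involving that term are free. In VFL such a subproblem couples $\ell$ with all the $r_i$ and itself requires communication. Corollary 1 bounds the rounds and the separate proximal calls to $\ell$ and $r_i$, as well as the products. It also charges a large singular value $\log(\sigma_j/\theta)$ instead of $(\sigma_j/\theta)^p$.

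Several ingredients come from earlier work:

- Halfspaces built from proximal steps of arbitrary length are the basis of projective splitting (Eckstein and Svaiter, 2008; Alotaibi et al., 2014).
- Relative error tests like (4)–(5) go back to Solodov and Svaiter (1999) and are also used by Luo et al. (2026).
- Program $(P_k)$ has the form of a Gaussian margin machine (Crammer et al., 2009). We analyze it by adapting the volume argument for the method of inscribed ellipsoids (Tarasov et al., 1988).
- Certificates like (7) are due to Nemirovski et al. (2010). Gladin (2026) gives a cutting-plane method with certificates that adapts to the number of directions it discovers.

The new steps are the dimension-free progress estimate for $(P_k)$ and the construction of the common ellipsoid from the spectrum of $A$.

## 3 Two Modifications

### 3.1 Modification with explicit gradient steps for cheap local updates

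Treat $z$ as one more block of parameters. It is stored on the first device, with data matrix $-I$ and regularizer $\ell$. The role of the loss is then played by the indicator function of $\{0\}$. Apply Algorithm 1 to this lifted problem with both radii equal to $D$, with $\eta=1/\gamma$, and with the local steps

$$
\begin{aligned}
x_i^{k+1/2}&=x_i^k-\gamma(A_i^Ty^k+\nabla r_i(x_i^k)),\\
z^{k+1/2}&=z^k-\gamma(\nabla\ell(z^k)-y^k),\\
y^{k+1/2}&=y^k+\gamma(Ax^k-z^k).
\end{aligned}\tag{9}
$$

**Theorem 2.** *Let Assumption 2 hold, and let $\mathcal X,\mathcal Z,\mathcal Y$ and $D$ be as in (1). For $\gamma=\frac12\min\{1,1/E_K(A),1/L_r,1/L_\ell\}$, this method satisfies*

$$
\mathrm{gap}(\bar x,\bar z,\bar y)\le\frac{80\max\{1,E_K(A),L_\ell,L_r\}\,D^2}{K}.
$$

The proof is in Appendix B.3. The steps (9) are the extrapolation steps of `EGVFL`, with a stepsize that is at least as large. Both methods evaluate each of $\nabla\ell$ and $\nabla r_i$ twice per iteration, and both multiply twice by each of $A_i$ and $A_i^T$.

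### 3.2 Modification with restarts for smooth losses

If $\ell$ is smooth, a small gap forces $y$ to be close to the dual solution. We can then restart with a smaller dual radius.

> **Algorithm 2: `IEVFL` with restarts**
>
> **Input:** $x^0,D_x,L_\ell,\sigma_1,\varepsilon$.
>
> 1. Put $b_t=(3/2)^t-1$ and $\varepsilon_t=\varepsilon e^{b_t}$. Let $T\ge1$ be the least integer with $\varepsilon_T\ge L_\ell\sigma_1^2D_x^2/2$.
> 2. Set $\bar y=\nabla\ell(Ax^0)$.
> 3. For $t=T-1,\dots,0$, run the procedure of Corollary 1 with centers $x^0$ and $\bar y$, radii $D_x$ and $2\sqrt{2L_\ell\varepsilon_{t+1}}$, and accuracy $\varepsilon_t$. Call its output $(\bar x,\bar z,\bar y)$.
>
> **Output:** $(\bar x,A\bar x,\bar y)$.

**Theorem 3.** *Let Assumption 1 hold, let $\ell$ be $L_\ell$-smooth, and let $f$ have a minimizer $x^*\in\mathcal X$. Then, for every choice of $\mathcal Y$, the output of Algorithm 2 satisfies*

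$$
f(\bar x)-f(x^*)\le\mathrm{gap}(\bar x,A\bar x,\bar y)\le\varepsilon .
$$

*For every $\theta>0$, with $h_j=\log_+(\sigma_j/\theta)$, the total number of iterations is*

$$
\mathcal O\left(1+\sum_jh_j\log(e+h_j)+\theta D_x\sqrt{L_\ell/\varepsilon}\right), \tag{10}
$$

*with an absolute constant. In particular, for every $p>0$ it is*

$$
\mathcal O_p\left(1+\big(L_\ell\|A\|_{S_p}^2D_x^2/\varepsilon\big)^{p/(2p+2)}\right).
$$

The proof is in Appendix B.4. As an example, let every sample have norm at most one. Then $\|A\|_F^2\le s$, and $\sigma_1^2$ can also be of order $s$. For arbitrary convex regularizers, including $\ell_1$ penalties and constraints, we obtain the following bounds for objective error $\varepsilon$.

- The averaged logistic loss has $L_\ell=1/(4s)$. Theorem 3 gives $\mathcal O(1+(D_x^2/\varepsilon)^{1/3})$ rounds, whereas the accelerated proximal gradient bound has exponent $1/2$.
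- The averaged hinge loss is $s^{-1/2}$-Lipschitz, so for $y^0=0$ and $D_y=s^{-1/2}$ the gap bounds $f(\bar x)-f(x^*)$. Corollary 1 gives $\mathcal O(1+(D_x/\varepsilon)^{2/3})$ rounds, whereas the operator-norm bounds have exponent $1$.

Spectral gains are known for quadratic problems (see Liu et al., 2023). Martínez-Rubio et al. (2026) and Loginov et al. (2026) improve on the $K^{-2}$ rate for a single smooth objective whose domain is small relative to the norm of smoothness. We therefore do not claim the exponent $3$ as new for $r=0$. Theorem 3 covers nonsmooth regularizers that are accessed only through local proximal steps, and (10) does not depend on their curvature.

## 4 Lower Bound for a Given Data Matrix

Our upper bounds do not depend on how the features are partitioned. For the lower bound we put all features on one device, so that $r$ may be any convex function.

A method may know $A$ completely. In one *query*, it selects points $x,z$ and steps $\gamma,\gamma'>0$. It receives the values and gradients of $r$ at $x$ and of $\ell$ at $z$, together with $\mathrm{prox}_{\gamma r}(x)$ and $\mathrm{prox}_{\gamma'\ell}(z)$. An iteration of Algorithm 1 with proximal steps makes one query. No span restriction is imposed.

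**Theorem 4.** *Fix $A$, positive numbers $L_\ell,D_x,D_y$, and $x^0=0$, $y^0=0$. Suppose that $\sigma:=\sigma_{4K+3}>0$. For every deterministic method making at most $K$ queries, there are convex quadratics $\ell$ and $r$ with the following properties. They satisfy Assumption 2 with $L_r=L_\ell\sigma^2$, the Lagrangian has a saddle point $(x^*,Ax^*,0)$ with $x^*\in\mathcal X$, and the output satisfies*

$$
\mathrm{gap}(\bar x,\bar z,\bar y)\ge\min\left\{\frac{\sigma D_xD_y}{2(K+1)},\ \frac{L_\ell\sigma^2D_x^2}{16(K+1)^2}\right\}
$$

*for every $\mathcal Z$ containing $Ax^*$.*

The proof, in Appendix B.5, splits a quadratic chain between two functions, as in Arjevani and Shamir (2015) and Woodworth and Srebro (2016). We fit the chain to the prescribed matrix by making it orthogonal in two inner products at once.

**Corollary 2.** *In this setting, suppose that a deterministic method with $K$ queries guarantees gap at most $\varepsilon$ whenever Assumption 2 holds for some $L_r$ and $\mathcal X\times\mathbb R^s\times\mathcal Y$ contains a saddle point. Then, for a suitable $\theta$, one of the bounds (8) and (10) is $\mathcal O\big((K+1)\Lambda\log(e+\Lambda)\big)$, where*

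$$
\Lambda=1+\log_+\max\left\{\sigma_1D_xD_y/\varepsilon,\ \sigma_1D_x\sqrt{L_\ell/\varepsilon}\right\}.
$$

In two cases there is no logarithmic loss.

- Suppose $\sigma_j\asymp j^{-\alpha}$ for $j\le\operatorname{rank}A$, where $\alpha>0$. The sums in (8) and (10) are then $\mathcal O_\alpha(\theta^{-1/\alpha})$. As long as $4K+3\le\operatorname{rank}A$, the optimal rate is of order $\min\{D_xD_yK^{-1-\alpha},\,L_\ell D_x^2K^{-2-2\alpha}\}$.
- Matrices with $4K+3$ equal nonzero singular values show that the Schatten-norm rates are optimal, up to constants depending on $p$.

We do not know whether the logarithmic terms are necessary for a general spectrum. Theorem 4 also does not cover randomized methods or protocols with unlimited local queries per round.

## Appendix A. Comparison Table

Constant factors and additive constants are omitted. The parameter $\theta>0$ is arbitrary, and $h_j=\log_+(\sigma_j/\theta)$.

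| Method | Smoothness needed | Local oracle | Rounds to accuracy $\varepsilon$ |
|---|---|---|---|
| `EGVFL` (Beznosikov et al., 2026) | $\ell$ and $r$ | two gradients | $(1+\sigma_1+L_\ell+L_r)D^2/\varepsilon$ |
| **Theorem 2** | $\ell$ and $r$ | two gradients | $\sum_jh_j+(1+\theta+L_\ell+L_r)D^2/\varepsilon$ |
| Chambolle and Pock (2011); Luo et al. (2026) | none | proximal step | $\sigma_1D_xD_y/\varepsilon$ |
| **Corollary 1** | none | proximal step | $\sum_jh_j+\theta D_xD_y/\varepsilon$ |
| Beck and Teboulle (2009), objective error | $\ell$ | $\nabla\ell$, proximal step for $r_i$ | $\sigma_1D_x\sqrt{L_\ell/\varepsilon}$ |
| **Theorem 3** | $\ell$ | proximal step | $\sum_jh_j\log(e+h_j)+\theta D_x\sqrt{L_\ell/\varepsilon}$ |

## Appendix B. Deferred Proofs

### B.1 Three lemmas

**Lemma 1.** *If $g^0,\dots,g^{k-1}$ are nonzero, then $(P_k)$ is strictly feasible. It reduces to a convex program with $\mathcal O(k^2)$ variables whose data are known to the first device.*

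*Proof.* The case $k=0$ is trivial. For $k\ge1$, feasibility of $(w^{k-1},\Sigma^{k-1})$ gives $\langle g^j,w^j-w^{k-1}\rangle>0$ for $j<k-1$. For small $t>0$, the point $w=w^{k-1}-tg^{k-1}$ therefore satisfies $\langle g^j,w^j-w\rangle>0$ for all $j<k$. Together with a small multiple of $I$, it is strictly feasible.

Let $V=\operatorname{span}\{g^j:j<k\}$, and let $\Sigma_V$ be the compression of $\Sigma$ to $V$. Replace $w$ by its projection onto $V$ and $\Sigma$ by $\Sigma_V\oplus I_{V^\perp}$. The constraints do not change. The objective does not increase, by Fischer's inequality $\det\Sigma\le\det\Sigma_V\det\Sigma_{V^\perp}$ and by $t-1-\log t\ge0$.

Now write $\Sigma_V=S^2$ with $S$ symmetric positive definite. The objective is convex in $(w,S)$, and the constraints are second-order cone constraints. The Gram matrix of the $g^j$ yields an orthonormal basis of $V$ as combinations of the $g^j$, and it yields the coordinates of the $g^j$ in that basis. Each $w^j$ is a known combination of the same vectors. ∎

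**Lemma 2.** *Let $(w,\Sigma)$ and $(w',\Sigma')$ be feasible for $(P_k)$. Suppose that $\langle g,w-w'\rangle\ge\tau\|g\|_{\Sigma'}$ for some $g\ne0$. Then*

$$
\Phi(w,\Sigma)+\Phi(w',\Sigma')\ge2\Phi_k^*+\log\tfrac98 .
$$

*Proof.* By simultaneous diagonalization, $\Sigma=SS^T$ and $\Sigma'=S'S'^T$, where $S$ is invertible, $S'=SQ$, and $Q=\operatorname{diag}(q_i)\succ0$. Put

$$
\bar w=\frac{w+w'}2,\quad u=\frac{w-w'}2,\quad\rho=\frac{\|S'^Tg\|}{\|S^Tg\|},\quad\bar\Phi=\frac{\Phi(w,\Sigma)+\Phi(w',\Sigma')}2 .
$$

For $j<k$, let $\alpha_j=\langle g^j,w^j-w\rangle$ and $\alpha_j'=\langle g^j,w^j-w'\rangle$. Then

$$
\alpha_j\ge\tau\|S^Tg^j\|,\qquad\alpha_j'\ge\tau\|S'^Tg^j\|,\qquad\langle g^j,w^j-\bar w\rangle=\frac{\alpha_j+\alpha_j'}2 .
$$

It suffices to find a feasible pair $(\bar w,\bar\Sigma)$ with value at most $\bar\Phi-\frac12\log\frac98$.

*Case $\rho\le1/2$.* Since $S'^Tg=QS^Tg$, some $q_i$ is at most $1/2$. Take $\bar S=(S+S')/2$ and $\bar\Sigma=\bar S\bar S^T$. The pair $(\bar w,\bar\Sigma)$ is feasible by the triangle inequality. Moreover,

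$$
\log\det\bar\Sigma-\frac{\log\det\Sigma+\log\det\Sigma'}2=\sum_i\log\frac{(1+q_i)^2}{4q_i}\ge\log\frac98,
$$

because every summand is nonnegative and one with $q_i\le1/2$ is at least $\log\frac98$. The functions $\|w\|^2$ and $\operatorname{tr}(SS^T)$ are convex, so $\Phi(\bar w,\bar\Sigma)\le\bar\Phi-\frac12\log\frac98$.

*Case $\rho>1/2$.* Take $M=SQS^T$ and $\bar\Sigma=M+uu^T/\tau^2$. For every vector $v$,

$$
v^TMv=\langle S^Tv,S'^Tv\rangle\le\|S^Tv\|\,\|S'^Tv\|. \tag{11}
$$

Since $\langle g^j,u\rangle=(\alpha_j'-\alpha_j)/2$, we get

$$
\tau^2\|g^j\|_{\bar\Sigma}^2\le\alpha_j\alpha_j'+\Big(\frac{\alpha_j'-\alpha_j}2\Big)^2=\Big(\frac{\alpha_j+\alpha_j'}2\Big)^2 .
$$

Thus $(\bar w,\bar\Sigma)$ is feasible.

Next, $Q\preceq(I+Q^2)/2$ gives $\operatorname{tr}M\le(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')/2$. Also, $\log\det M$ is the average of $\log\det\Sigma$ and $\log\det\Sigma'$. The rank-one term adds $\|u\|^2/(2\tau^2)$ to the trace part of $\Phi$, and this is exactly offset by the identity $\|\bar w\|^2+\|u\|^2=(\|w\|^2+\|w'\|^2)/2$. The matrix determinant lemma now gives

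$$
\Phi(\bar w,\bar\Sigma)\le\bar\Phi-\frac12\log\Big(1+\frac{u^TM^{-1}u}{\tau^2}\Big).
$$

Finally, by the Cauchy–Schwarz inequality, the hypothesis on $g$, and (11),

$$
u^TM^{-1}u\ge\frac{\langle g,u\rangle^2}{g^TMg}\ge\frac{\tau^2\|S'^Tg\|^2}{4\|S^Tg\|\,\|S'^Tg\|}=\frac{\tau^2\rho}4>\frac{\tau^2}8 .\qquad∎
$$

**Lemma 3.** *Let $\nu=\eta D_xD_y$ and $\delta^k=w^k-w^{k+1/2}$. There is a matrix $0\prec\Sigma^\circ\preceq I$ with $-\log\det\Sigma^\circ=4H(\eta)$ such that, for all $k$,*

$$
\langle g^k,\delta^k\rangle\ge\frac\nu2\|\delta^k\|^2,\qquad\|g^k\|_{\Sigma^\circ}\le2\nu\|\delta^k\|.
$$

*Proof.* Write $\delta^k=\delta=(\delta_x,\delta_y)$, and note that $\nu=D_x^2/\gamma_x=D_y^2/\gamma_y$. Square (4) and sum over $i$. Together with (5), this gives

$$
D_x(a^k+A^Ty^k)=\nu(\delta_x+\zeta_x),\qquad D_y(z^{k+1/2}-Ax^k)=\nu(\delta_y+\zeta_y),
$$

where $\zeta=(\zeta_x,\zeta_y)$ satisfies $\|\zeta\|\le\|\delta\|/2$. Substituting $x^{k+1/2}=x^k-D_x\delta_x$ and $y^{k+1/2}=y^k-D_y\delta_y$ into (6), we obtain

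$$
g^k=\nu\big((I+B)\delta+\zeta\big),\qquad B=\frac1\eta\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.
$$

The matrix $B$ is skew-symmetric, which proves the first inequality.

Define $\Sigma^\circ$ by applying $t\mapsto1/\max\{1,t\}$ to the eigenvalues of $B^TB=\eta^{-2}\operatorname{diag}(A^TA,AA^T)$. Every nonzero $\sigma_j^2/\eta^2$ occurs twice among these eigenvalues, so $-\log\det\Sigma^\circ=4H(\eta)$. Since $B^TB=-B^2$, the matrix $\Sigma^\circ$ commutes with $B$. Hence

$$
(I+B)^T\Sigma^\circ(I+B)=\Sigma^\circ(I+B^TB)\preceq2I .
$$

It follows that $\|g^k\|_{\Sigma^\circ}\le\nu(\sqrt2\|\delta\|+\|\zeta\|)\le2\nu\|\delta\|$. ∎

### B.2 Proof of Theorem 1 and Corollary 1

*The certificate bounds the gap.* Let $\mathcal W=\{w:\|w_x\|\le1,\ \|w_y\|\le1\}$. Then

$$
C(\xi)=\max_{w\in\mathcal W}\sum_k\xi_k\langle g^k,w^{k+1/2}-w\rangle .
$$

Fix $x\in\mathcal X\cap\operatorname{dom}r$, $z\in\operatorname{dom}\ell$ and $y\in\mathcal Y$, and put $w=((x-x^0)/D_x,(y-y^0)/D_y)\in\mathcal W$. Denote the $k$th half-step by $(x',z',y')$. Since $a^k\in\partial r(x')$ and $y'\in\partial\ell(z')$,

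$$
\begin{aligned}
L(x',z',y)-L(x,z,y')&\le\langle y',z'-z\rangle+\langle a^k,x'-x\rangle+\langle y,Ax'-z'\rangle-\langle y',Ax-z\rangle\\
&=\langle a^k+A^Ty',x'-x\rangle+\langle z'-Ax',y'-y\rangle\\
&=\langle g^k,w^{k+1/2}-w\rangle .
\end{aligned}
$$

Average with the weights $\xi_k$, use convexity of $L$ in $(x,z)$ and its affinity in $y$, and take the supremum over $x,z,y$. This gives $\mathrm{gap}(\bar x,\bar z,\bar y)\le C(\xi)$. It also justifies step 5 of the algorithm, so from now on all $g^k$ are nonzero.

*The potential grows.* Apply Lemma 2 with $(w,\Sigma)=(w^k,\Sigma^k)$, $g=g^k$, and any pair $(w',\Sigma')$ feasible for $(P_{k+1})$. Taking the infimum over the latter gives

$$
\Phi_{k+1}^*\ge\Phi_k^*+\log\tfrac98-0.01>\Phi_k^*+0.1 .
$$

Since $\Phi_0^*=0$,

$$
\Phi_K^*>K/10. \tag{12}
$$

*A large certificate would bound the potential.* Put $\varepsilon=40\nu/K=2\tau^2\nu$, and suppose that $\min_\xi C(\xi)>\varepsilon$. By the minimax theorem, there is $w^\circ\in\mathcal W$ such that $\langle g^k,w^{k+1/2}-w^\circ\rangle>\varepsilon$ for all $k<K$. Lemma 3 and the arithmetic-geometric mean inequality give

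$$
\langle g^k,w^k-w^\circ\rangle\ge2\tau^2\nu+\frac\nu2\|\delta^k\|^2\ge2\tau\nu\|\delta^k\|\ge\tau\|g^k\|_{\Sigma^\circ}.
$$

Thus $(w^\circ,\Sigma^\circ)$ is feasible for $(P_K)$. Using $\|w^\circ\|^2\le2$, $\Sigma^\circ\preceq I$ and (2), we find

$$
\Phi_K^*\le\frac1{\tau^2}+2H(\eta)\le\frac K{20}+\frac K{20},
$$

which contradicts (12). Hence $\min_\xi C(\xi)\le40\eta D_xD_y/K$. The second statement of the theorem follows from (3) with $p=2$. ∎

For Corollary 1, fix $\theta>0$ and put $K_0=\max\{1,\,40H(\theta),\,40\theta D_xD_y/\varepsilon\}$. A run with $K\ge K_0$ has $\eta\ge\theta$, and therefore $H(\eta)\le H(\theta)\le K/40$. By (2) and Theorem 1, its certificate is at most $\varepsilon$. The last run thus has $K<2K_0$, and all runs together take fewer than $4K_0$ iterations. ∎

### B.3 Proof of Theorem 2

The lifted problem has variable $(x,z)$, matrix $\hat A=[A,-I]$, regularizer $r(x)+\ell(z)$, and loss $\hat\ell$ equal to the indicator function of $\{0\}$. Its Lagrangian is finite only when the argument of $\hat\ell$ is zero, and there it equals $L(x,z,y)$. The balls of radius $D$ around $(x^0,z^0)$ and $y^0$ contain $\mathcal X\times\mathcal Z$ and $\mathcal Y$. So the lifted gap bounds the original one.

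Both stepsizes equal $\gamma$. For the steps (9), the left-hand side of (4) is $\gamma\|\nabla r_i(x_i^{k+1/2})-\nabla r_i(x_i^k)\|$. Hence (4) holds because $\gamma L_r\le1/2$, and the same argument with $L_\ell$ applies to the block $z$. Since $\partial\hat\ell(0)=\mathbb R^s$, the step in $y$ satisfies (5) with zero left-hand side.

The singular values of $\hat A$ are $\sqrt{1+\sigma_j^2}\le2\max\{1,\sigma_j\}$ for $j\le s$. As $\eta=1/\gamma\ge2\max\{1,E_K(A)\}$,

$$
\sum_{j\le s}\log_+\frac{\sqrt{1+\sigma_j^2}}\eta\le\sum_j\log_+\frac{\sigma_j}{E_K(A)}\le\frac K{40}.
$$

By (2), $\eta\ge E_K(\hat A)$. Theorem 1 gives the bound $40D^2/(\gamma K)$. ∎

### B.4 Proof of Theorem 3

Let $f^*=f(x^*)$ and $y^*=\nabla\ell(Ax^*)$, and let $\ell^*$ be the convex conjugate of $\ell$. For $x\in\operatorname{dom}r$, define

$$
M_x(y)=\inf_zL(x,z,y)=r(x)+\langle y,Ax\rangle-\ell^*(y),\qquad\varphi(y)=\inf_{x\in\mathcal X\cap\operatorname{dom}r}M_x(y).
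$$

Then $\mathrm{gap}(x,Ax,y)=f(x)-\varphi(y)$ for every $\mathcal Y$.

Insert the quadratic upper bound for $\ell$ at $Ax$ into the infimum defining $M_x$. This gives

$$
M_x(y)\le f(x)-\frac{\|y-\nabla\ell(Ax)\|^2}{2L_\ell}. \tag{13}
$$

By convexity of $\ell$, equality holds at $y=\nabla\ell(Ax)$. We also have

$$
\varphi(y)\le f^*-\frac{\|y-y^*\|^2}{2L_\ell},\qquad M_x(y^*)\ge f^*. \tag{14}
$$

The first inequality is (13) at $x^*\in\mathcal X$. The second follows from the optimality condition $-A^Ty^*\in\partial r(x^*)$.

*One stage.* Consider stage $t$ and put $R=\sqrt{2L_\ell\varepsilon_{t+1}}$. Suppose that its dual center is within distance $R$ of $y^*$. This holds for $t=T-1$, because $\|\nabla\ell(Ax^0)-y^*\|\le L_\ell\sigma_1D_x$.

The dual ball of the stage has radius $2R$, so it contains every $y$ with $\|y-y^*\|\le R$. For all such $y$, Corollary 1 and (14) give

$$
M_{\bar x}(y)\le L(\bar x,\bar z,y)\le\varphi(\bar y)+\varepsilon_t\le f^*+\varepsilon_{t+1}. \tag{15}
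$$

Let $\hat y=\nabla\ell(A\bar x)$ and $\rho=\|\hat y-y^*\|$. If $\rho>R$, take $y=y^*+(R/\rho)(\hat y-y^*)$. Concavity of $M_{\bar x}$, (13) and (14) yield

$$
M_{\bar x}(y)\ge M_{\bar x}(y^*)+\frac R\rho\big(f(\bar x)-M_{\bar x}(y^*)\big)\ge f^*+\frac{R\rho}{2L_\ell}>f^*+\varepsilon_{t+1},
$$

contrary to (15). Thus $\rho\le R$, and (15) at $y=\hat y$ gives $f(\bar x)-\varphi(\bar y)\le\varepsilon_t$.

Since $f(\bar x)\ge f^*$, (14) implies $\|\bar y-y^*\|^2\le2L_\ell\varepsilon_t$. This is the hypothesis for the next stage. At $t=0$ we have $\varepsilon_0=\varepsilon$ and $\varphi(\bar y)\le f^*$, which proves the accuracy claim.

*Total cost.* Since $b_{t+1}=\frac32b_t+\frac12$,

$$
\sqrt{\varepsilon_{t+1}}/\varepsilon_t=\varepsilon^{-1/2}e^{1/4-b_t/4}.
$$

Apply (8) at stage $t$ with the threshold $\theta e^{b_t/8}$. The stage takes

$$
\mathcal O\Big(1+\sum_j\max\{0,h_j-b_t/8\}+e^{-b_t/8}\,\theta D_x\sqrt{L_\ell/\varepsilon}\Big)
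$$

iterations. The series $\sum_te^{-b_t/8}$ converges. Index $j$ contributes to at most $1+\log_{3/2}(1+8h_j)=\mathcal O(\log(e+h_j))$ stages, and at most $h_j$ to each. Finally, $b_t\ge t/2$ gives

$$
T\le1+2\log_+(L_\ell\sigma_1^2D_x^2/\varepsilon)\le1+4h_1+4\theta D_x\sqrt{L_\ell/\varepsilon}.
$$

Summing over the stages proves (10).

For $h>0$ we have $h\log(e+h)\le C_pe^{ph}$, with $C_p$ depending only on $p$. The sum in (10) is therefore at most $C_p\|A\|_{S_p}^p/\theta^p$. Choosing $\theta^{p+1}=\|A\|_{S_p}^p/(D_x\sqrt{L_\ell/\varepsilon})$ gives the last claim. ∎

### B.5 Proof of Theorem 4 and Corollary 2

*The instance.* Put $N=K+1$, and let $V$ be the span of the first $4N-1$ right singular vectors of $A$. For $v\in V$ define $Jv=A(A^TA)^+v$, where $^+$ denotes the pseudoinverse. Then $A^TJv=v$ and $\|Jv\|\le\|v\|/\sigma$.

Below we choose orthonormal vectors $v_1,\dots,v_N\in V$ whose images $u_j=Jv_j$ are also pairwise orthogonal. With $c=D_x/\sqrt N$ and $\beta=L_\ell\sigma^2/2$, set

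$$
\ell(z)=\frac\beta2\Big[(\langle u_1,z\rangle-c)^2+\sum_{\substack{3\le j\le N\\j\text{ odd}}}\langle u_j-u_{j-1},z\rangle^2\Big],\qquad
r(x)=\frac\beta2\sum_{\substack{2\le j\le N\\j\text{ even}}}\langle v_j-v_{j-1},x\rangle^2 .
$$

Within each function, the vectors defining the squares are orthogonal. Their squared norms are at most $2/\sigma^2$ for $\ell$ and equal $2$ for $r$. This gives the stated smoothness constants.

The point $x^*=c\sum_jv_j$ has norm $D_x$, and all squares vanish at $(x^*,Ax^*)$. Hence $(x^*,Ax^*,0)$ is a saddle point with value zero.

*Choice of the vectors.* We may assume that the method makes exactly $K$ queries. Denote their points by $(x^{(t)},z^{(t)})$, $t=1,\dots,K$, and put $(x^{(N)},z^{(N)})=(\bar x,\bar z)$. After seeing the $t$th pair, choose a unit vector $v_t\in V$ such that

$$
\langle v_t,x^{(j)}\rangle=\langle Jv_t,z^{(j)}\rangle=0\quad(j\le t),\qquad\langle v_t,v_j\rangle=\langle Jv_t,u_j\rangle=0\quad(j<t).
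$$

There are $4t-2<\dim V$ homogeneous linear conditions, so this is possible.

For every continuation of this construction, all squares with index $j>t$ vanish at the $t$th query. If $q(x)=\frac\beta2\sum_j(\langle m_j,x\rangle-c_j)^2$ with orthogonal vectors $m_j$, then

$$
\mathrm{prox}_{\gamma q}(x)=x-\sum_j\frac{\gamma\beta(\langle m_j,x\rangle-c_j)}{1+\gamma\beta\|m_j\|^2}\,m_j .
$$

A square that vanishes at the query point thus contributes nothing to the value, the gradient or the proximal point. The $t$th answer is determined by $v_1,\dots,v_t$, and all answers agree with the final functions.

*The gap.* Let $p_j=\langle v_j,\bar x\rangle$, $q_j=\langle u_j,\bar z\rangle$, $F=\ell(\bar z)+r(\bar x)$ and $G=\|A\bar x-\bar z\|$. By construction, $p_N=q_N=0$. Since $p_j-q_j=\langle u_j,A\bar x-\bar z\rangle$, Bessel's inequality gives $\sum_j(p_j-q_j)^2\le G^2/\sigma^2$.

Consider the sequence $c,q_1,p_1,p_2,q_2,q_3,p_3,\dots$, which ends at zero. Up to sign, its increments are the $N$ residuals that are squared in $F$ and the $N$ differences $p_j-q_j$. The Cauchy–Schwarz inequality gives $c\le\sqrt N\sqrt{2F/\beta}+\sqrt N\,G/\sigma$, that is,

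$$
\frac{D_x}N\le\sqrt{\frac{2F}\beta}+\frac G\sigma .
$$

So either $F\ge L_\ell\sigma^2D_x^2/(16N^2)$ or $G\ge\sigma D_x/(2N)$. The theorem follows from

$$
\mathrm{gap}(\bar x,\bar z,\bar y)\ge\max_{\|y\|\le D_y}L(\bar x,\bar z,y)-L(x^*,Ax^*,\bar y)=F+D_yG .\qquad∎
$$

For Corollary 2, Theorem 4 shows that $\sigma_{4K+3}\le\theta$ for at least one of the values

$$
\theta=\frac{2N\varepsilon}{D_xD_y},\qquad\theta=\frac{4N}{D_x}\sqrt{\frac{\varepsilon}{L_\ell}} .
$$

This is trivially true if $\sigma_{4K+3}=0$. For that $\theta$, at most $4K+2$ of the numbers $\log_+(\sigma_j/\theta)$ are positive, and each is at most $\Lambda$. Substitute the first value into (8), or the second into (10). ∎

### B.6 On local steps without proximal operators

Let Assumption 2 hold. For (4), consider

$$
\psi(v)=r_i(v)+\langle A_i^Ty^k,v\rangle+\tfrac\mu2\|v-c\|^2,\qquad c=x_i^k,\quad\mu=1/\gamma_x,\quad\kappa=1+\gamma_xL_r .
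$$

For (5), consider

$$
\psi(v)=\ell(v)-\langle y^k,v\rangle+\tfrac\mu2\|v-c\|^2,\qquad c=Ax^k,\quad\mu=\gamma_y,\quad\kappa=1+L_\ell/\gamma_y .
$$

In both cases $\psi$ is $\mu$-strongly convex and $\kappa\mu$-smooth. Let $v^*$ be its minimizer. Nesterov's method started at $c$ satisfies $\|v_t-v^*\|^2\le(1+\kappa)(1-\kappa^{-1/2})^t\|c-v^*\|^2$ (Nesterov, 2004, Section 2.2). After $\mathcal O(\sqrt\kappa\log(2\kappa))$ gradient evaluations, it gives a point $v$ with $\|v-v^*\|\le\|c-v^*\|/(4\kappa)$. Then

$$
\|\nabla\psi(v)\|\le\frac\mu4\|c-v^*\|\le\frac\mu3\|v-c\| .
$$

In the first case this implies (4). In the second case,

$$
\|\nabla\ell(v)-y^k\|\ge\mu\|v-c\|-\|\nabla\psi(v)\|\ge2\|\nabla\psi(v)\|,
$$

which is (5). These steps require no communication.
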